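# Curvature at Infinity and the Complexity of Strictly Feasible Convex Semialgebraic Programmes

Claude

*Autonomous unpublished manuscript*

We study the cost of finding the infimum of a convex programme when it need not be attained and no bound on the variables is available. The programme comes with a strictly feasible point and its margin, and its constraints are affine preimages of sets from a fixed finite list of convex semialgebraic sets. Exponential constraints may be added, as may convex polynomial constraints of any degree and convex rational constraints with nonvanishing denominators. Call a set *flat* if the linear functions bounded above on it form a semilinear cone, and *curved* otherwise. We prove that unboundedness can be decided, and the infimum found with additive error $\epsilon$, in time $2^{O(k)}$ times a polynomial in the input length and $\log(1/\epsilon)$, where $k$ is the number of curved constraints. For $k=0$ we also obtain an elementary formula for an infimal trajectory. Conversely, every curved set in the list gives, over a suitable number field, programmes whose finite infimum has at least $2^k$ binary digits. If the list contains a nonpolyhedral proper cone and its polar, then over a suitable number field even deciding unboundedness is PosSLP-hard.

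## 1. INTRODUCTION

This paper concerns the programme

$$\text{minimize } \langle c,x\rangle \quad\text{subject to: } x\in\mathscr R=\{x\in R^n \mid A_ix+b_i\in U_i,\ i\in I=\{1,\dots,m\}\}, \tag{1.1}$$

where the sets $U_i$ are open and convex. A nonlinear objective can be moved into the constraints. We suppose that a point $x_0$ and a rational margin $\rho\in(0,1]$ are given, with

$$B(A_ix_0+b_i,\rho)\subset U_i,\qquad i\in I. \tag{1.2}$$

Here $B(z,\rho)$ is the open ball. The infimum $v$ of (1.1) does not change when the $U_i$ are replaced by their closures. Even then it may be unattained, and it may be $-\infty$ although the objective is bounded below on every feasible half-line.

Abrams [1] removed such degeneracy by repeated projection along directions of recession. Obuchowska [13] pointed out that this needs the cone of recession, and that the reduction was available only for a few classes of programmes. Given a suitable direction of recession, she constructed instead an analytic *infimal trajectory*, with the aim of determining the infimum and detecting unboundedness. Neither approach says how much computation this aim requires.

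The ellipsoid method does not settle the matter, because it needs a ball that contains a nearly optimal point. By Khachiyan's example, all such points may have exponentially many digits (see [14]). General methods of real algebraic geometry are exponential in the number of variables (see [15]). Polynomial bounds are known for special classes. Caron and Obuchowska [8] decide boundedness of feasible convex quadratically constrained programmes by linear programming, and unconstrained geometric programmes are treated in [7]. Slot, Steurer, and Wiedmer [17] minimize a convex polynomial over a polyhedron in polynomial time, by proving that small solutions exist in that case.

We show that the cost of finding $v$ is governed by a geometric property of the individual constraints, and can be polynomial even when all nearly optimal points are very large. Fix a real number field $\mathbb F$ of finite degree. Fix also a finite list $\mathscr L$ of nonempty open convex semialgebraic sets, defined with real algebraic coefficients. The entries of $A_i,b_i,c,x_0$ lie in $\mathbb F$, and each $U_i$ is of one of the following types:

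(a) a member of $\mathscr L$;

(b) a set $\{(\xi,\tau)\mid \tau>f(\xi)\}$, where $f=P/Q$ is convex on $R^d$, and $P,Q$ are integer polynomials such that $Q$ has no real zero;

(c) the set $E=\{(\xi,\tau)\in R^2\mid \tau>\exp\xi\}$.

In (b) the polynomials are part of the input, with exponents written in unary. Their degrees and the dimension $d$ are unrestricted, and convexity is assumed rather than tested. The case $d=0$ gives linear inequalities. Let $\ell$ be the bit length of the whole input, including $\rho$ and a rational tolerance $\epsilon\in(0,1]$.

The *barrier cone* of $U$ is $\operatorname{bar}U=\{y\mid \sup_{z\in U}\langle y,z\rangle<\infty\}$. We call $U$ *flat* (at infinity) if this cone is semilinear, that is, a finite union of sets defined by finitely many strict or weak linear inequalities. Otherwise $U$ is *curved*. Bounded sets and planar sets are flat, and so are the sets in (b) and (c). The Lorentz cone in $R^3$ is curved. Let $k$ be the number of indices $i$ for which $U_i$ is curved.

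Our main result, Theorem 3.1, is that under (1.2) one can decide whether $v=-\infty$, and otherwise find $v$ within $\epsilon$, in $2^{O(k)}\ell^{O(1)}$ bit operations. When $k=0$ the time is polynomial, and Theorem 3.2 gives the equation of an infimal trajectory. No direction of recession has to be supplied. This case includes arbitrary mixtures of geometric programming constraints, convex polynomial constraints, and separable constraints built from a fixed stock of convex semialgebraic functions of one variable.

Theorem 4.1 shows that for *every* curved member of $\mathscr L$, and a suitable $\mathbb F$, the exponential factor is needed just to write the answer in binary. Thus a list admits a polynomial-time algorithm over every real number field exactly when all its members are flat. For lists containing a nonpolyhedral proper cone and its polar, Theorem 4.2 gives a hardness result that does not depend on the length of the answer.

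Several ideas are borrowed. Our reduction step is that of Abrams, and on the dual side it is facial reduction [6]. Lourenço, Muramatsu, and Tsuchiya [10] showed that polyhedral parts of a cone need not be counted when bounding the number of facial reduction steps. What is new here is the bound on bit complexity, in which all flat nonlinear constraints cost only a polynomial factor, together with its converse. Lemma 2.2 uses an integral inequality of Newman [12] and a grid argument as in [17]. Theorem 4.2 extends the argument of Tarasov and Vyalyi [18] for semidefinite programmes, using a curved arc to imitate squaring, as in [11].

## 2. PRELIMINARY RESULTS

All constants in $O(\cdot)$ depend only on $\mathscr L$ and $\mathbb F$. In Sections 2 and 3 we enlarge $\mathbb F$, without comment, by finitely many algebraic numbers determined by $\mathscr L$. Elements of $\mathbb F$ are encoded by rational coordinates in a fixed basis. A nonzero element of bit length $\beta$ has absolute value between $2^{-O(\beta)}$ and $2^{O(\beta)}$. Comparison, linear algebra, and linear programming over $\mathbb F$ take polynomial time [4].

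Let $V$ be nonempty, open, and convex. We write $\sigma_V$ for its support function, $0^+V$ for its cone of recession, and $\operatorname{lin}V=0^+V\cap(-0^+V)$. The cones $0^+V$ and $\operatorname{cl}\operatorname{bar}V$ are polar to each other [16, Corollaries 8.3.1 and 14.2.1].

For $p\in0^+V$ put $V_p=V+Rp$. This is the increasing union of the sets $V-tp$, $t\ge0$, and

$$\sigma_{V_p}(y)=\sigma_V(y)\ \text{ if }\langle y,p\rangle=0,\qquad \sigma_{V_p}(y)=+\infty\ \text{ otherwise.} \tag{2.1}$$

A *reduction* of $V$ is a set obtained from $V$ by finitely many such steps, possibly none.

If the $V_i$ are open and convex and the system $A_ix+b_i\in V_i$ has a solution, then [16, Theorem 16.3] gives

$$\inf\{\langle c,x\rangle\mid A_ix+b_i\in V_i,\ i\in I\}=\sup\Big\{\sum_i\big(\langle y_i,b_i\rangle-\sigma_{V_i}(y_i)\big)\ \Big|\ c+\sum_iA_i^Ty_i=0\Big\}. \tag{2.2}$$

Both sides may be $-\infty$. The supremum is attained when it is finite.

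LEMMA 2.1. *A nonempty open convex set $U$ is flat if and only if all its reductions have polyhedral cones of recession.*

*Proof.* Let $U$ be flat and let $V$ be a reduction. By (2.1), $\operatorname{bar}V$ is the intersection of $\operatorname{bar}U$ with a subspace. Its closure is convex and is a finite union of polyhedra, so it is polyhedral [16, Theorem 19.6]. Hence its polar $0^+V$ is polyhedral.

For the converse we use induction on $\dim\operatorname{bar}U$. The cone $\operatorname{cl}\operatorname{bar}U$ is polyhedral, and $\operatorname{bar}U$ contains its relative interior. Its relative boundary is covered by finitely many hyperplanes $p^\perp$, $p\in0^+U$, none of which contains $\operatorname{bar}U$. Each set $\operatorname{bar}U\cap p^\perp=\operatorname{bar}U_p$ is semilinear by induction. ∎

The next lemma gives an effective form of superlinear growth for the functions in (b).

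LEMMA 2.2. *Let $f$ be as in* (b)*, of bit length at most $\ell$. Put*

$$a=\nabla f(0),\qquad h(\xi)=f(\xi)-f(0)-\langle a,\xi\rangle,\qquad L=\{u\mid\langle\nabla h(\xi),u\rangle=0\ \text{for all }\xi\}.$$

*A basis of $L$ can be computed in polynomial time, and there is a positive integer $N_0=\ell^{O(1)}$ such that*

$$h(\xi)\ge s\|\xi\|\qquad\text{whenever } s\ge2,\quad \xi\in L^\perp,\quad \|\xi\|\ge s^{N_0}. \tag{2.3}$$

*Proof.* Let $\Delta\ge1$ bound the degrees of $P$ and $Q$. Then $Q^2\nabla h$ is a polynomial vector of degree at most $2\Delta$, and $L$ is the orthogonal complement of its coefficient vectors. This proves the first assertion.

A polynomial of degree at most $2\Delta$ that vanishes on $\{0,\dots,2\Delta\}^d$ is zero. Hence $L^\perp$ has a basis of vectors $\nabla h(\xi_j)$ with $\xi_j$ in this grid, and these vectors have polynomial bit length. By Cramer's rule there is an integer $M=\ell^{O(1)}$ such that $|\langle\nabla h(\xi_j),\xi_j\rangle|\le2^M$ for all $j$, and $\max_j|\langle\nabla h(\xi_j),u\rangle|\ge2^{-M}$ for every unit vector $u\in L^\perp$.

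Fix such a $u$. Since $h\ge0$, the gradient inequality gives

$$\max\{h(tu),h(-tu)\}\ge2^{-M}t-2^M,\qquad t\ge0.$$

Put $g(t)=\frac{d}{dt}h(tu)$ and $\omega(t)=g(t)-g(-t)$. The function $g$ is nondecreasing and $g(0)=0$, so $h(\pm tu)\le t\omega(t)$. For $t_0=2^{2M+1}$ we obtain $\omega(t_0)\ge2^{-M-1}$.

For every complex $\zeta$, the triangle inequality and a change of scale give Newman's estimate

$$\int_0^\infty\left|\log\left|\frac{\theta-\zeta}{\theta+\zeta}\right|\right|\frac{d\theta}{\theta}\le\int_0^\infty\log\left|\frac{\theta+1}{\theta-1}\right|\frac{d\theta}{\theta}=\frac{\pi^2}{2}.$$

Fix $t\ge t_0$. The rational function $\chi(\theta)=g(\theta)-g(t)$ is not identically zero and has at most $4\Delta$ zeros and poles in total. Therefore

$$\int_0^\infty\left|\log\left|\frac{\chi(\theta)}{\chi(-\theta)}\right|\right|\frac{d\theta}{\theta}\le2\pi^2\Delta<30\Delta\log2 .$$

Put $\Lambda=\exp(30\Delta)$. Some $\theta\in[t,\Lambda t]$ must satisfy $\chi(\theta)\ge|\chi(-\theta)|/2\ge\omega(t)/2$. Thus

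$$g(\Lambda t)-g(t)\ge\omega(t)/2 .$$

Adding the same inequality for $-u$ gives $\omega(\Lambda t)\ge2\omega(t)$. It follows that $g(\Lambda^{j+1}t_0)\ge2^{j-M-2}$ for all $j\ge0$.

Take $j=M+3+\lceil\log_2s\rceil$. For $t\ge2\Lambda^{j+1}t_0$ we have $h(tu)\ge(t/2)g(t/2)\ge st$. This threshold is at most $s^{N_0}$ for a suitable $N_0=\ell^{O(1)}$. ∎

For each flat set $V$ that we use, we choose a finite set $\Pi(V)$, disjoint from $\operatorname{lin}V$, such that

$$0^+V=\operatorname{lin}V+\operatorname{cone}\Pi(V).$$

The choices are as follows.

* For a flat $U\in\mathscr L$, choose $\Pi(U)$, then $\Pi(U_p)$ for each $p\in\Pi(U)$, and so on. Lemma 2.1 makes this possible. Each step enlarges the lineality space, so only finitely many sets appear. By Tarski's transfer principle [5], all these vectors, and bases of the lineality spaces, can be taken algebraic. This finite table is built into the algorithm.
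* For $V$ of type (b), the function $h$ is invariant under translation by $L$, so (2.3) gives $0^+V=\{(u,\tau)\mid u\in L,\ \tau\ge\langle a,u\rangle\}$. Take $\Pi(V)=\{(0,1)\}$. The only reductions are $V$ and the whole space, so $V$ is flat.
* Take $\Pi(E)=\{(-1,0),(0,1)\}$. The corresponding reductions are the half-plane $\{\tau>0\}$, which is of type (b), and $R^2$.
* For a whole space take $\Pi=\emptyset$.

Call a set *admissible* if it is a flat $U_i$, or is obtained from one by steps $V\mapsto V_p$ with $p\in\Pi(V)$.

LEMMA 2.3. *There is a positive integer $N=\ell^{O(1)}$ such that the following hold for every admissible $V$ and every $s\ge2$.*

(i) *Let $y\in\operatorname{cl}\operatorname{bar}V$, $\|y\|\le s$, and $\langle y,p\rangle\le-1$ for all $p\in\Pi(V)$. If $z\in V$ and $\langle y,z\rangle\ge-s$, then $\operatorname{dist}(z,\operatorname{lin}V)\le s^N$. Consequently $\sigma_V(y)\le s^{N+1}$.*

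(ii) *If $p\in\Pi(V)$, $\|z\|\le s$, and $B(z,1/s)\subset V_p$, then $z+G(s)p\in V$. Here $G(s)=s^N$ for $V\ne E$, and $G(s)=\exp(s^N)$ for $V=E$.*

*Proof.* In (i) we have $y\perp\operatorname{lin}V$. This gives the last assertion from the first, and allows us to translate $z$ by $\operatorname{lin}V$. For a whole space there is nothing to prove.

*Sets from the finite table.* In (i) take $z\perp\operatorname{lin}V$. Suppose that for some $s$ there are pairs $(y_j,z_j)$ satisfying the hypotheses with $\|z_j\|\to\infty$. A cluster point $(y,u)$ of $(y_j,z_j/\|z_j\|)$ has $u\in0^+V\setminus\operatorname{lin}V$ and $\langle y,u\rangle\ge0$. This contradicts $y\perp\operatorname{lin}V$ and $\langle y,p\rangle\le-1$, $p\in\Pi(V)$. So the supremum of $\|z\|$ is finite for each $s$.

In (ii), the points $z$ form a compact subset of $V_p$. They therefore lie in $V-tp$ for all $t$ above a finite threshold.

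The supremum and the threshold, taken as $0$ when there are no such points, are nondecreasing semialgebraic functions of $s$. Hence they are smaller than a fixed power of $s$ on $[2,\infty)$ [5, Section 2.6].

*Sets of type* (b). In (i) take $z=(\xi,\tau)$ with $\xi\in L^\perp$. We have $y=(\mu a+w,-\mu)$, where $1\le\mu\le s$ and $\|w\|\le(1+\|a\|)s$. Put $\tau'=\tau-f(0)-\langle a,\xi\rangle$ and $s'=(1+\|a\|+|f(0)|)s$. The hypotheses on $z$ give

$$0\le h(\xi)<\tau'\le\mu\tau'\le s'(\|\xi\|+1).$$

By (2.3), $\|\xi\|<(2s')^{N_0}$. This bounds $\tau'$ and $\tau$ as required.

For (ii), convexity bounds $f$ above on $\{\|\xi\|\le s\}$ by its largest value at the points $\pm\lceil ds\rceil e_j$, where the $e_j$ are the coordinate vectors. At these points $Q$ is a nonzero integer, so $|f|\le|P|\le s^{\ell^{O(1)}}$.

*The set $E$.* In (i) we have $y_1\ge1$ and $y_2\le-1$. If $\xi\le0$, then $|\xi|+\tau\le s$. If $\xi>0$, then $\tau\le s(1+\log\tau)\le2s\sqrt\tau$, so $\xi<\tau\le4s^2$.

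In (ii), for $p=(0,1)$ any step longer than $s+\exp s$ suffices. For $p=(-1,0)$ we have $\tau\ge1/s$, and any step longer than $s+\log s$ suffices. ∎

We shall use two published results.

(A) *Radius bounds* [3, Theorems 3 and 4]. Consider $J$ integer polynomials in $d$ variables, of bounded degree and with coefficients of bit length at most $\beta$. Let $X$ be a union of sets defined by weak inequalities on these polynomials. There is a radius $R_0$, with $\log R_0\le2^{O(d)}(\beta+\log J)$, such that $X$ meets $B(0,R_0)$ if it is nonempty, and lies in $B(0,R_0)$ if it is bounded. The same holds over $\mathbb F$: add one variable for a primitive element, restricted by its minimal polynomial and an isolating interval.

(B) *The ellipsoid method* [9, Theorem 4.3.13]. Let a compact convex set $\Omega\subset R^n$ lie between the balls of known radii $r_0$ and $R_0$ about the origin. Suppose that an oracle, given rational $x$ and $\delta>0$, confirms either that $\operatorname{dist}(x,\Omega)\le\delta$ or that $\operatorname{cl}B(x,\delta)\not\subset\Omega$. Let $\Phi$ be convex on $R^n$, have a known Lipschitz constant $L_0$, and be computable to any accuracy. Then a rational $x\in\operatorname{int}\Omega$ with $\Phi(x)\le\min_\Omega\Phi+\epsilon$ can be found in oracle time polynomial in $n$ and the bit lengths of $r_0,R_0,L_0,\epsilon$. (The interior point is obtained by shrinking the output in [9] slightly towards the origin.)

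LEMMA 2.4. *Let $S_1,\dots,S_k$ be taken from a fixed finite list of nonempty closed convex semialgebraic sets defined with algebraic coefficients. Consider a system over $\mathbb F$, of bit length $\ell'$ and in any number of variables,*

$$Hx\le q,\qquad M_jx+d_j\in S_j,\quad j=1,\dots,k. \tag{2.4}$$

*If it is solvable, it has a solution with $\|x\|\le2^T$, where $T=2^{O(k)}(\ell')^{O(1)}$. Solvability can be decided in time $2^{O(k)}(\ell')^{O(1)}$.*

*Proof.* Write the last $k$ conditions as $Mx+d\in S=S_1\times\dots\times S_k$. The set $S$ lies in a space of dimension $O(k)$. By the finiteness theorem [5, Theorem 2.7.2], it is a union of sets defined by weak inequalities on $O(k)$ polynomials of bounded degree and bit length.

The polyhedron $Z=\{Mx+d\mid Hx\le q\}$ is defined by at most $2^{(\ell')^{O(1)}}$ inequalities, each of polynomial bit length. Indeed, by Farkas' lemma one inequality is needed for each extreme ray of the cone of multipliers that eliminate $x$. Such a ray is determined by its support, through Cramer's rule.

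If (2.4) is solvable, (A) gives a point $z\in Z\cap S$ of the required size. Cramer's rule then gives a solution of $Hx\le q$, $Mx+d=z$ with $\|x\|\le2^{(\ell')^{O(1)}}(1+\|z\|)$. This proves the first assertion.

For the second, let $\delta_0$ be the minimum over the cube $\|x\|_\infty\le2^T$ of the convex function

$$\Phi(x)=\max\{0,\ \max_l(Hx-q)_l,\ \max_j\operatorname{dist}_\infty(M_jx+d_j,S_j)\}.$$

The system is solvable exactly when $\delta_0=0$. Let $Z'$ be the projection onto $(z,\delta)$ of the polytope

$$\|x\|_\infty\le2^T,\qquad Hx-q\le\delta\mathbf 1,\qquad\|Mx+d-z\|_\infty\le\delta,\qquad0\le\delta\le1.$$

If $0<\delta_0\le1$, the set

$$\{(z,\delta,t)\mid(z,\delta)\in Z',\ z\in S,\ t\ge0,\ t\delta\le1\}$$

is bounded and contains a point with $t=1/\delta_0$. Describe $Z'$ as we described $Z$, and apply (A). We find that either $\delta_0=0$ or $\delta_0\ge2^{-T'}$, where $T'=2^{O(k)}(\ell')^{O(1)}$.

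The condition $\operatorname{dist}_\infty(z,S_j)\le\delta$ is a fixed semialgebraic condition on $(z,\delta)$. So $\Phi$ can be evaluated by bisection in polynomial time, and (B) distinguishes the two cases within the stated time. ∎

## 3. THE INFIMUM AND THE INFIMAL TRAJECTORY

We translate the variables so that $x_0=0$. Then $B(b_i,\rho)\subset U_i$ and $v\le0$. Let $I_f$ and $I_c$ be the sets of flat and curved indices.

Call a nonnegative quantity *moderate* if it is at most $2^T$ with $T=2^{O(k)}\ell^{O(1)}$. The constants here are fixed, so the algorithm can write down such a bound.

We maintain admissible sets $V_i$ for $i\in I_f$, starting from $V_i=U_i$, and we keep $V_i=U_i$ for $i\in I_c$. With these sets we associate the following system in $(\lambda,y,\tau)$:

$$\begin{gathered}\lambda\ge1,\qquad\lambda c+\sum_{i\in I}A_i^Ty_i=0,\\ y_i\in\operatorname{cl}\operatorname{bar}V_i\quad(i\in I_f),\qquad\sigma_{U_i}(y_i)\le\tau_i\quad(i\in I_c).\end{gathered} \tag{3.1}$$

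For $i\in I_f$ the condition is linear: it says that $y_i\perp\operatorname{lin}V_i$ and $\langle y_i,p\rangle\le0$ for $p\in\Pi(V_i)$. For $i\in I_c$ the epigraph of $\sigma_{U_i}$ is a closed convex semialgebraic set from a fixed list. Hence Lemma 2.4 applies to (3.1). The reduction proceeds as follows.

*Step 1.* If (3.1) has no solution, report $v=-\infty$ and stop.

*Step 2.* For each $i\in I_f$ and $p\in\Pi(V_i)$, test whether (3.1) has a solution with $\langle y_i,p\rangle\le-1$. If some test fails, choose one such pair $(i,p)$, replace $V_i$ by $(V_i)_p$, and return to Step 1. If no test fails, stop.

Let $\mathscr R'=\{x\mid A_ix+b_i\in V_i,\ i\in I\}$ be the region defined by the final sets.

LEMMA 3.1. (i) *The reduction takes time $2^{O(k)}\ell^{O(1)}$ and preserves the infimum. If it stops in Step 1, then $v=-\infty$.*

(ii) *If it stops in Step 2, then $|v|$ is moderate, and there is a point $x''\in\operatorname{cl}\mathscr R'$ of moderate norm with $\langle c,x''\rangle\le v+3\epsilon/4$.*

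*Proof.* (i) Each replacement enlarges one lineality space, so there are at most $\ell$ replacements. Every system tested has bit length $\ell^{O(1)}$, and Lemma 2.4 gives the time bound.

Every $y$ that is feasible with finite objective value on the right side of (2.2) gives a solution of (3.1) with $\lambda=1$. So if (3.1) has no solution, the current infimum is $-\infty$.

The solutions of (3.1) are closed under addition and under multiplication by scalars not less than $1$. If the test for $(i,p)$ fails, all solutions therefore satisfy $\langle y_i,p\rangle=0$. By (2.1), the replacement leaves the right side of (2.2) unchanged, and so it preserves the infimum.

(ii) Adding the solutions for all pairs $(i,p)$, we see that (3.1) has a solution with

$$\langle y_i,p\rangle\le-1\qquad\text{for all } i\in I_f,\ p\in\Pi(V_i).$$

(If there are no such pairs, take any solution.) By Lemma 2.4, one such solution has moderate norm. Fix it.

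Let $x\in\mathscr R'$ with $\langle c,x\rangle\le0$, and put $z_i=A_ix+b_i$. Then

$$\sum_{i\in I}\langle y_i,z_i\rangle=\lambda|\langle c,x\rangle|+\sum_{i\in I}\langle y_i,b_i\rangle. \tag{3.2}$$

Each term on the left has a moderate upper bound. For $i\in I_c$ it is at most $\tau_i$, and for $i\in I_f$ the bound comes from Lemma 2.3(i). The last sum in (3.2) has moderate absolute value. Hence $|\langle c,x\rangle|$ and all the numbers $|\langle y_i,z_i\rangle|$ are moderate. A second application of Lemma 2.3(i) shows that $\operatorname{dist}(z_i,\operatorname{lin}V_i)$ is moderate for $i\in I_f$.

Let $P_i$ be the orthogonal projection onto $(\operatorname{lin}V_i)^\perp$, and define

$$Dx=\big(\langle c,x\rangle,\ (P_iA_ix)_{i\in I_f}\big).$$

The matrix $D$ has polynomial bit length. The objective and the flat constraints depend on $x$ only through $Dx$. We have proved that, for a moderate integer $R_1\ge1$,

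$$\|Dx\|\le R_1\qquad\text{whenever }x\in\mathscr R',\quad\langle c,x\rangle\le0. \tag{3.3}$$

In particular $|v|\le R_1$.

It remains to control the variables in the curved constraints. Choose $x\in\mathscr R'$ with $\langle c,x\rangle\le\min\{0,v+\epsilon/4\}$. Put $\eta=\epsilon/(4R_1)$ and $x'=(1-\eta)x$. By convexity,

$$\langle c,x'\rangle\le v+\epsilon/2,\qquad B(A_ix'+b_i,\eta\rho)\subset V_i,\quad i\in I. \tag{3.4}$$

Let $\nu$ be the number of rows of $D$, and put $\delta=\eta\rho/(4\nu)$. Choose $w\in\delta\mathbb Z^\nu$ with $\|Dx'-w\|_\infty\le\delta$. The system

$$\|Dx''-w\|_\infty\le\delta,\qquad A_ix''+b_i\in\operatorname{cl}U_i\quad(i\in I_c)$$

has the solution $x'$. By (3.3), its bit length is $2^{O(k)}\ell^{O(1)}$. Lemma 2.4 therefore gives a solution $x''$ of moderate norm.

We have $\|Dx''-Dx'\|<\eta\rho\le\epsilon/4$. By (3.4), $x''$ satisfies the flat constraints and $\langle c,x''\rangle\le v+3\epsilon/4$. Finally, $\theta x''\in\mathscr R'$ for $0\le\theta<1$, so $x''\in\operatorname{cl}\mathscr R'$. ∎

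THEOREM 3.1. *Fix $\mathscr L$ and $\mathbb F$. Consider programmes* (1.1) *with constraints of types* (a)–(c)*, of which $k$ are curved, given with $x_0$ and $\rho$ satisfying* (1.2)*. There is a deterministic algorithm which decides whether $v=-\infty$ and, if not, returns a rational number within $\epsilon$ of $v$. It uses*

$$2^{O(k)}\ell^{O(1)}$$

*bit operations. A finite infimum satisfies $\log(1+|v|)\le2^{O(k)}\ell^{O(1)}$.*

*Proof.* Run the reduction. By Lemma 3.1 we need only treat the case in which it stops in Step 2. Let $R_2\ge1$ be a moderate bound for $\|x''\|$, and put

$$\Omega=\{x\mid\|x\|\le R_2,\ A_ix+b_i\in\operatorname{cl}V_i,\ i\in I\}.$$

The minimum of $\langle c,x\rangle$ on $\Omega$ lies in $[v,v+3\epsilon/4]$. The set $\Omega$ contains the ball of radius $\rho/(1+\max_i\|A_i\|)$ about the origin.

We construct the oracle required in (B). All conditions defining $\Omega$ can be tested exactly in polynomial time, except those with $V_i=E$. If $\operatorname{cl}B(x,\delta)\subset\Omega$, then $(1+\delta/R_2)x\in\Omega$, and so

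$$B(A_ix+b_i,\delta')\subset V_i,\qquad\delta'=\rho\delta/(R_2+\delta).$$

It is thus enough, given $z=(\xi,\tau)$, to confirm either that $z\in E$ or that $B(z,\delta')\not\subset E$. If $\tau\le0$, the second statement holds. Otherwise compute $\log\tau-\xi$ within $\delta'/4$. If the result exceeds $\delta'/4$, then $z\in E$. If it does not, then $(\xi+\delta'/2,\tau)\notin E$.

Now (B) gives a rational point $\hat x\in\mathscr R'$ with $\|\hat x\|\le R_2$ and $v\le\langle c,\hat x\rangle\le v+\epsilon$. Running the algorithm with $\epsilon/2$ and rounding gives a rational answer. The bound on $|v|$ is Lemma 3.1(ii). ∎

COROLLARY 3.1. *Let $f_1,\dots,f_m$ be convex functions on $R^d$ as in* (b)*, of arbitrary degrees. In polynomial time one can decide whether $\max_if_i$ is bounded below and, if so, find its infimum within $\epsilon$.*

*Proof.* Minimize $\tau$ subject to $\tau>f_i(\xi)$ for all $i$. Here $k=0$. The proof of Lemma 2.3(ii) gives a computable upper bound $\tau_0$ for all $f_i$ on the unit ball. Take $x_0=(0,\tau_0+1)$ and $\rho=1$. ∎

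The point $\hat x$ is feasible for the reduced programme but need not lie in $\mathscr R$. When all constraints are flat, the reduction can be undone by a formula.

THEOREM 3.2. *Under the assumptions of Theorem* 3.1*, let $k=0$. In polynomial time one can compute an integer $\kappa$ and vectors $u_1,\dots,u_r$ with $\langle c,u_j\rangle=0$ that have the following properties. Put $\Gamma(t)=t^\kappa$ if no constraint of type* (c) *occurs, and $\Gamma(t)=\exp(t^\kappa)$ otherwise. Let $\varphi_j$ be the $j$-fold iterate of $\Gamma$.*

(i) *If $v=-\infty$, one can also compute $u_0$ with $\langle c,u_0\rangle=-1$ such that*

$$C(t)=x_0+tu_0+\sum_{j=1}^r\varphi_j(t)u_j\in\mathscr R,\qquad t\ge2.$$

(ii) *If $v$ is finite, there is a point $\bar x$ with $\langle c,\bar x\rangle=v$ such that*

$$C(t)=\bar x+\frac{x_0-\bar x}{t}+\sum_{j=1}^r\varphi_j(t)u_j\in\mathscr R,\qquad t\ge2. \tag{3.5}$$

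*Thus $\langle c,C(t)\rangle=v+(\langle c,x_0\rangle-v)/t$. The curve remains feasible when $\bar x$ is replaced by the computed point $\hat x$, and the objective then tends to a limit in $[v,v+\epsilon]$.*

*Proof.* Again let $x_0=0$. Just before the replacement belonging to a pair $(i,p)$, the linear programme

$$\max\Big\{-\langle y_i,p\rangle\ \Big|\ c+\sum_lA_l^Ty_l=0,\ y_l\in\operatorname{cl}\operatorname{bar}V_l\Big\}$$

has value $0$. By linear programming duality there is a vector $u$ with

$$\langle c,u\rangle=0,\qquad A_iu-p\in0^+V_i,\qquad A_lu\in0^+V_l\quad(l\ne i). \tag{3.6}$$

The system (3.6) has bit length $\ell^{O(1)}$ at every stage, so $u$ can be found in polynomial time. Number these vectors $u_1,\dots,u_r$ in reverse order, with $u_1$ belonging to the last replacement.

In case (i), Farkas' lemma gives $u_0$ with $\langle c,u_0\rangle=-1$ and $A_lu_0\in0^+V_l$ for the final sets. Put $C_0(t)=tu_0$.

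In case (ii), the reduced programme depends only on $Dx$. Restrict it to $(\ker D)^\perp$, where $\|x\|\le2^{\ell^{O(1)}}\|Dx\|$. By (3.3) and compactness, it has a minimizer $\bar x\in\operatorname{cl}\mathscr R'$ of moderate norm. Put $C_0(t)=(1-1/t)\bar x$. We shall use only that $\bar x\in\operatorname{cl}\mathscr R'$ and that its norm is moderate, so the argument applies equally to $\hat x$.

Say that $x$ is *$s$-deep* for a family $(V_l)$ if $\|A_lx+b_l\|\le s$ and $B(A_lx+b_l,1/s)\subset V_l$ for all $l$. Choose an integer $M=\ell^{O(1)}$ such that $2^M$ bounds $1/\rho$, all $\|b_l\|$, all $\|A_lu_j\|$, and in case (ii) all $\|A_l\bar x\|$ and $\|A_l\hat x\|$. Then $C_0(t)$ is $2^{M+1}t$-deep for the final sets.

Put $\kappa=(M+3)N$, with $N$ from Lemma 2.3. For every function $G$ that occurs,

$$\Gamma(\theta)\ge G(2^{M+2}\theta)\ge2\theta,\qquad\theta\ge2.$$

Write $\varphi_0=t$ and $C_j=C_{j-1}+\varphi_ju_j$. Suppose that $C_{j-1}$ is $s$-deep, with $s=2^{M+1}\varphi_{j-1}$, for the family just after the replacement $(i,p)$ belonging to $u_j$. Let $(V_l)$ be the family just before it, and put $z=A_iC_{j-1}+b_i$.

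Apply Lemma 2.3(ii), with $2s$ in place of $s$, to every point of $B(z,1/(2s))$. Since $\varphi_j\ge G(2s)$, we get $B(z+\varphi_jp,1/(2s))\subset V_i$. By (3.6) it follows that

$$B(A_lC_j+b_l,1/(2s))\subset V_l\qquad\text{for all } l.$$

Also $2s\le2^{M+1}\varphi_j$, and $\|A_lC_j+b_l\|\le s+2^M\varphi_j\le2^{M+1}\varphi_j$. Hence $C_j$ is $2^{M+1}\varphi_j$-deep for $(V_l)$. By induction, $C(t)=C_r(t)\in\mathscr R$. ∎

## 4. LOWER BOUNDS FOR CURVED CONSTRAINTS

We first locate an arc close to a parabola in the barrier cone of a curved set.

LEMMA 4.1. *Let $U\in\mathscr L$ be curved. There are vectors $w_0,w_1,w_2$ with algebraic entries and a convex function $\psi$ on $[-\frac12,\frac12]$, with*

$$|\psi(s)-s^2|\le|s|^3, \tag{4.1}$$

*such that, for $|s|\le\frac12$ and $|t|\le1$, the vector $y(s,t)=w_0+sw_1+tw_2$ satisfies*

$$y(s,t)\in\operatorname{bar}U\ \text{ if }t>\psi(s),\qquad y(s,t)\notin\operatorname{bar}U\ \text{ if }t<\psi(s). \tag{4.2}$$

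*If $\operatorname{cl}\operatorname{bar}U$ is nonpolyhedral and has interior points, one can also require $y(s,t)\in\operatorname{int}\operatorname{bar}U$ for $t>\psi(s)$.*

*Proof.* By Lemma 2.1, some reduction $V$ has a nonpolyhedral cone $K=\operatorname{cl}\operatorname{bar}V$. For the last assertion take $V=U$. Let $W$ be the span of $K$. By (2.1), $\operatorname{bar}U\cap W=\operatorname{bar}V$, and this set lies between the relative interior of $K$ and $K$.

The boundary of $K$ in $W$ is a semialgebraic topological hypersurface. By stratification [5], a dense open part of it is a finite union of connected analytic hypersurfaces. Suppose their second fundamental forms all vanish identically. Then the boundary lies in finitely many hyperplanes, and $K$ is a convex finite union of closed cells of their arrangement. So $K$ is polyhedral, a contradiction.

Hence there are an analytic boundary point $w_0$ and a tangent vector $w_1$ of nonzero normal curvature. Let $w_2$ be the inner normal. Near $w_0$, the boundary in the plane $y(s,t)$ is a graph $t=\psi(s)$. After scaling $w_1$ we have $\psi(s)=s^2+O(s^3)$. Replacing $(w_1,w_2)$ by $(\eta w_1,\eta^2w_2)$, with $\eta>0$ small, gives (4.1) and (4.2), and the interior condition when it is required.

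The assertion that for every $s$ there is a number $\psi(s)$ with these properties is a first-order condition on $(w_0,w_1,w_2)$ with algebraic coefficients. By Tarski's principle it has an algebraic solution. The corresponding $\psi$ is convex because $\operatorname{bar}U$ is convex. ∎

By (4.1), $s^2/2\le\psi(s)\le3s^2/2$. In particular, $\psi$ is nondecreasing on $[0,\frac12]$.

LEMMA 4.2. *Consider a system over $\mathbb F$ in real variables $\theta$. Suppose it consists of linear equations, weak linear inequalities, and $k$ conditions, the $j$th of which requires an affine function of $\theta$ to lie in $\operatorname{bar}U_j$, where $U_j\in\mathscr L$. In polynomial time one can construct a programme* (1.1)–(1.2)*, with $x_0=0$ and using only $U_1,\dots,U_k$ and linear inequalities, whose infimum $v$ is finite exactly when the system is solvable. In that case some solution has $\|\theta\|_1\le-v$.*

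*Proof.* Name the affine functions $y_j$, split $\theta$ into positive and negative parts, and add slack variables. The system becomes

$$\sum_jM_jy_j+H\mu=q,\qquad y_j\in\operatorname{bar}U_j,\qquad\mu\ge0.$$

Fix a rational point in each member of $\mathscr L$, and let $z_j$ be the point of $U_j$. Take the programme

$$\text{minimize }-\langle q,x\rangle\quad\text{subject to: } M_j^Tx+z_j\in U_j,\quad H^Tx<\mathbf 1.$$

The point $x_0=0$ is feasible with a fixed margin. By (2.2), $-v$ is the minimum of

$$\|\mu\|_1+\sum_j\big(\sigma_{U_j}(y_j)-\langle y_j,z_j\rangle\big)$$

over the solutions of the system, and is $+\infty$ if there are none. All terms are nonnegative, and $\|\theta\|_1\le\|\mu\|_1$. ∎

THEOREM 4.1. *Let $U\in\mathscr L$ be curved. There is a real number field over which, for every $k\ge1$, some programme* (1.1)–(1.2) *of bit length $O(k^2)$, using $k$ copies of $U$ and linear inequalities, has*

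$$-\infty<v\le-2^{2^k+1}.$$

*Over this field the factor $2^{O(k)}$ in Theorem* 3.1 *cannot be replaced by $2^{o(k)}$ for algorithms that write their answer in binary.*

*Proof.* Take a field containing the entries of $w_0,w_1,w_2$. Apply Lemma 4.2 to the system

$$\theta_0=4,\qquad\theta_j\ge2\theta_{j-1},\qquad\theta_jw_0+\theta_{j-1}w_1+w_2\in\operatorname{bar}U,\qquad j=1,\dots,k.$$

The last condition says that $y(\theta_{j-1}/\theta_j,1/\theta_j)\in\operatorname{bar}U$. By Lemma 4.1 it holds when $\theta_j=2\theta_{j-1}^2$, so the system is solvable.

The same lemma shows that every solution has $\theta_j\ge\theta_{j-1}^2/2$, and hence $\theta_k\ge2^{2^k+1}$. The matrices of the programme have $O(k)$ rows and columns, with entries from a fixed finite set. A number within $1$ of $v$ has at least $2^k$ binary digits. ∎

Theorems 3.1 and 4.1 give the following classification.

COROLLARY 4.1. *For a finite list $\mathscr L$ as in Section* 1*, the following statements about programmes* (1.1)–(1.2) *with constraints of types* (a)–(c) *are equivalent.*

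(i) *Every member of $\mathscr L$ has a semilinear barrier cone.*

(ii) *Over every fixed real number field, all finite infima satisfy $\log(1+|v|)\le\ell^{O(1)}$.*

(iii) *Over every fixed real number field, there is a polynomial-time algorithm that detects unboundedness and otherwise writes in binary a number within $\epsilon$ of $v$.*

The lower bound so far concerns the length of the answer. We now treat questions with short answers. The problem PosSLP [2] asks whether an integer, computed from $1$ by a given sequence of additions, subtractions, and multiplications, is positive. A convex cone is *proper* if it is closed, pointed, and has interior points.

THEOREM 4.2. *Suppose that $\mathscr L$ contains the interiors of a nonpolyhedral proper cone $K$ and of its polar $K^\circ$. Over a suitable real number field, PosSLP reduces in polynomial time to each of the following problems:*

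(i) *deciding whether $v=-\infty$, for programmes* (1.1)–(1.2) *that use these two cones and linear inequalities;*

(ii) *finding $v$ within $\frac12$, when convex quadratic constraints are also allowed and it is known that $-4\le v\le0$.*

*Proof.* (i) We have $\operatorname{bar}\operatorname{int}K^\circ=K$ and $\operatorname{bar}\operatorname{int}K=K^\circ$. Apply Lemma 4.1 to $U=\operatorname{int}K^\circ$. In the range stated there, $y(s,t)\in K$ exactly when $t\ge\psi(s)$, and $y(s,t)\in\operatorname{int}K$ when $t>\psi(s)$.

Let the given sequence compute $Z$. Extend it to compute $2Z-1$, in $n$ steps in all, with one register for each step and a register $0$ holding $1$. Represent the content of a register as $\alpha-\beta$ with $\alpha,\beta\ge0$, and let every pair $(\alpha,\beta)$ start as $(1,0)$. Sums and differences of pairs need only additions. The product of $(\alpha,\beta)$ and $(\alpha',\beta')$ is represented by

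$$\Big(\tfrac12\big[(\alpha+\alpha')^2+(\beta+\beta')^2\big],\ \tfrac12\big[(\alpha+\beta')^2+(\beta+\alpha')^2\big]\Big).$$

At each step replace every register by a product. The target register receives the product of the operands, or the product of their sum or difference with register $0$. Every other register is multiplied by register $0$.

Let $X^j$ be the vector of all pairs after step $j$. Each coordinate of $X^j$ is half the sum of two squares, and each squared quantity is a sum of at most three coordinates of $X^{j-1}$. Hence $\|X^j\|_\infty\le9^{2^j}$.

Let $\delta$ be the result of applying $\psi$ to $\frac14$ exactly $n+3$ times. Then $0<\delta\le256^{-2^n}$. Define $Y^j$ by the recursion for $X^j$, with $\psi$ in place of squaring and with $Y^0=\delta X^0$. By induction, all coordinates of $Y^j$ lie in $[0,\delta]$, so all arguments of $\psi$ lie in $[0,3\delta]$. From (4.1) and homogeneity we get, coordinatewise,

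$$(1-3\delta)^{2^j-1}X^j\le\delta^{-2^j}Y^j\le(1+3\delta)^{2^j-1}X^j.$$

Consequently

$$\|\delta^{-2^n}Y^n-X^n\|_\infty\le6\cdot2^n\,\delta\,9^{2^n}<\tfrac12.$$

Let $(\tilde\alpha,\tilde\beta)$ be the output pair in $Y^n$. Since $|2Z-1|\ge1$, we have $Z>0$ exactly when $\tilde\alpha>\tilde\beta$.

Introduce a variable $t$ for each evaluation of $\psi$ in the computation of $\delta$ and $Y^n$. Its argument $s$ is either $\frac14$ or a nonnegative linear combination of earlier variables. For each evaluation impose

$$y(s,t)\in K,\qquad|s|\le\tfrac12,\qquad|t|\le1. \tag{4.3}$$

The true values satisfy (4.3). By induction and monotonicity of $\psi$, every solution is at least as large in every coordinate. So $\tilde\alpha$ and $\tilde\beta$ are the minima over (4.3) of two linear forms $F_\alpha$ and $F_\beta$.

Setting successively $t=\psi(s)+\eta$, with $\eta>0$ small, shows that (4.3) is strictly feasible. By (2.2), $\tilde\beta$ is also the attained maximum of a dual programme. Its objective is linear, and its constraints are linear or have the form $y\in K^\circ$.

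Therefore $\tilde\alpha\le\tilde\beta$ exactly when there are a solution of (4.3) and a dual feasible point whose objective value is at least the value of $F_\alpha$ at that solution. This is a system of polynomial size of the kind considered in Lemma 4.2. The resulting programme is unbounded exactly when $Z>0$.

(ii) Let $\langle c,x\rangle$ be the objective of that programme. By Theorem 3.1 there is $r=n^{O(1)}$ such that $1+|v|\le2^{2^r}$ if $v$ is finite. Add variables $\omega_0,\dots,\omega_r$ and the constraints

$$\omega_0<4,\qquad\omega_j>\omega_{j-1}^2\quad(1\le j\le r),\qquad\omega_r<1-\langle c,x\rangle,$$

and minimize $-\omega_0$. The point $x=0$, $\omega_j=\frac12$ is feasible with a fixed margin. If $v=-\infty$, the new infimum is $-4$. Otherwise every feasible point has $\omega_0^{2^r}<2^{2^r}$, and the new infimum lies in $[-2,0]$. ∎

## 5. EXAMPLE AND CONCLUDING REMARKS

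For an illustration of Section 3, take the programme

$$\text{minimize }x_1\quad\text{subject to: } x_1x_2>1,\quad x_2>0,\quad x_{j+1}>x_j^2\quad(2\le j<n).$$

Its infimum is $0$ and is not attained on the closure of the region. The point $(3,\frac12,\dots,\frac12)$ is feasible with margin $\frac1{10}$. Every feasible point with $x_1\le\frac12$ has $x_n>2^{2^{n-2}}$, so no nearly optimal point can be written in binary in polynomial time.

All the constraint sets are planar, and hence flat. The reduction removes the parabolas, starting with the last one, and then replaces the hyperbolic region by $x_1>0$. The curve (3.5) becomes

$$C(t)=\Big(\frac3t,\ \frac12+t^{\kappa},\ \frac12+t^{\kappa^2},\ \dots,\ \frac12+t^{\kappa^{n-1}}\Big),$$

and direct substitution shows that $\kappa=3$ suffices.

Two features of the classification deserve comment. First, a polyhedral cone of recession does not by itself make a set flat. The set $\{(\xi,\tau)\in R^3\times R\mid\xi_3>(\xi_1^2+\xi_2^2)^{1/2},\ \tau>\|\xi\|^2\}$ recedes along a single ray. Its reduction along that ray is a cylinder over the Lorentz cone, so the set is curved.

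Second, Corollary 4.1 does not extend to all analytic constraints. The epigraph of $\xi\log\xi$ is flat, yet the minimum of $\xi\log\xi-M\xi$ is $-\exp(M-1)$. The number of its digits is exponential in the bit length of $M$.

The algorithm needs the point and margin in (1.2), and it approximates $v$ without comparing it exactly with a given number. For $k>0$ it finds the infimum, but we have not constructed a trajectory. We also leave open whether deciding unboundedness is PosSLP-hard for every single curved set, since the proof of Theorem 4.2 uses both a cone and its polar.
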